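# The Worst-Case Cost of Known Interference in the $K$-Encoder Gaussian Generalized Multiple-Access Channel Is $\Theta(\log K)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Gaussian generalized multiple-access channel (GMAC) in which $K$ single-antenna encoders overhear one another and transmit to one single-antenna receiver. An additive Gaussian interference is known noncausally to *every* encoder. Emadi, Khormuji, Skoglund and Aref showed that, for two encoders, this interference does not reduce Willems' inner bound. We show that for large $K$ it can reduce the capacity region, and we determine the order of the worst-case loss. First, for all channel gains and interference powers, every point of the interference-free capacity region becomes achievable after its rates are lowered by at most $\log K+4$ nats in total. Second, for very large $K$ we construct channel gains, and a set of sources among the encoders, for which a sufficiently strong interference lowers the sum capacity of those sources by at least $\frac1{272}\log K-6$ nats. Thus Costa's dirty paper theorem does not extend to all single-receiver Gaussian networks, even up to an absolute constant. The two-encoder case remains open.

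## I. Introduction

Wireless transmitters overhear each other and can use what they hear to cooperate. The GMAC, studied by Carleial [2] and Willems [3], models such an uplink. It contains the relay channel, and its capacity region is unknown even with two encoders.

Transmitters may also know an interfering signal in advance. Costa [4] proved that such an interference does not reduce the capacity of the point-to-point Gaussian channel. The same holds, when all encoders know the interference, for the Gaussian multiple-access channel (MAC) [5], [6], the physically degraded relay channel [6], the two-user MAC with perfect feedback [7], and the two-user MAC with conferencing [8]. Emadi *et al.* [1, Proposition 1] used multi-layer Costa precoding to remove the interference completely from Willems' region for the two-user GMAC.

Each of these results adapts a particular coding scheme. Together they suggest that, with one receiver and fully informed encoders, interference never changes the capacity region, whether or not that region can be computed. The known losses have other causes: encoders that know only part of the interference [9], [10], several receivers with different interferences [11], an uncertain phase [12], or non-Gaussian noise [13]. To our knowledge, no loss was known for a Gaussian GMAC with fully informed encoders.

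In this paper we show that the suggested principle is false, and that the worst-case total loss with $K$ encoders is $\Theta(\log K)$. The upper bound holds for every Gaussian GMAC. The lower bound uses specially chosen gains, very many encoders and a strong interference.

The loss arises as follows. Without interference, a common message can be conveyed at no cost in power by the *orientation* of a low-rate codebook. We build a network in which every nearly optimal code makes the dominant received signal $X$ almost symmetric about the origin, even given the interference $S$ and the common message. The receiver must then recover the same message from $S+X$ and from approximately $S-X$, which costs rate.

Several tools come from earlier work. The upper bound combines modulo precoding [14] with noisy network coding [15]. Our last converse step adapts the two-receiver argument of Khisti *et al.* [11]. We use the cooperation facilitator of Noorzad, Effros and Langberg [16] to make a small rate valuable, and we bound its benefit by the method of Kang and Liu [17] and Saeedi Bidokhti and Kramer [18]. The symmetry comes from a Gaussian approximation proved by the projection method of Johnson and Barron [19]. The estimates in [19], [20] use Poincaré inequalities, which are unavailable for arbitrary codes, so we use an information inequality instead.

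*Organization:* Section II defines the model. Section III bounds the loss from above. Section IV constructs a GMAC with a logarithmic loss. Section V concludes.

*Notations:* Logarithms are natural and $\mathcal C(x):=\frac12\log(1+x)$. Channel inputs, outputs and noises written in uppercase are blocks of length $n$. The Euclidean norm is $|\cdot|$. For random vectors in $\mathbb R^n$, we write $\langle A,B\rangle:=\frac1n\mathbb E[A^{\mathsf T}B]$ and $\|A\|^2:=\langle A,A\rangle$.

## II. Channel Model

Encoder $j\in\{1,\dots,K\}$ and the receiver observe, respectively,
$$
Y_j=\sum_{k=1}^K g_{jk}X_k+S+Z_j,\qquad Y=\sum_{k=1}^K g_kX_k+S+Z. \tag{1}
$$
The gains are real. The noises have i.i.d. $\mathcal N(0,1)$ entries, $S$ has i.i.d. $\mathcal N(0,Q)$ entries, and all are mutually independent. A length-$n$ code consists of

- independent uniform messages $M_k$ of rates $R_k\ge0$;
- encoding functions $x_{k,t}=\varphi_{k,t}(m_k,s^n,y_k^{t-1})$ with $\|X_k\|\le1$;
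- a decoder that estimates all messages from $Y$.

The capacity region $\mathcal R(Q)$ is the closure of the set of rate tuples achievable with vanishing average error probability. We call the channel with $Q=0$ *clean*.

Other powers and noise variances can be absorbed into the gains. The coefficient of $S$ in $Y_j$ is immaterial, because encoder $j$ can subtract $S$. Hence (1) includes the fully informed model of [1]. As usual, a random code need only meet the power constraints approximately and with high probability: an encoder falls silent when its energy runs out, and a small fraction of idle time is appended.

The worst-case loss is
$$
\Delta_K:=\sup_{\text{gains},\,Q}\ \sup_{R\in\mathcal R(0)}\ \inf_{R'\in\mathcal R(Q)}\ \sum_{k=1}^K|R_k-R'_k|.
$$
Costa's theorem extends to all $K$-encoder GMACs exactly when $\Delta_K=0$.

## III. Achievable Rate Region

**Theorem 1.** *For all gains, every $Q$ and every $R\in\mathcal R(0)$, there is $R'\in\mathcal R(Q)$ with $R'_k\le R_k$ for all $k$ and*
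$$
\sum_k(R_k-R'_k)\le\log K+4.
$$

**Remark 1.** The scheme transforms an arbitrary clean code, so it needs no description of $\mathcal R(0)$. It uses the interference only causally.

*Proof of Theorem 1.* Let $g:=\sum_k|g_k|$. If $g\le1$, then $\sum_kR_k\le\mathcal C(1)$ and $R'=0$ suffices. Assume $g>1$ and put $\gamma:=1/(2K^2)$.

**Saving power.** For a set $\mathcal A$ of encoders, let $G_{\mathcal A}$ be the gain matrix from $\mathcal A$ to all other nodes. Apply noisy network coding [15], [21, Chs. 18–19] with $\mathcal N(0,\frac12)$ inputs and unit quantization noise. In the clean channel with power $\frac12$, it achieves every tuple whose total rate on $\mathcal A$ is less than
$$
\tfrac12\log\det\big(I+\tfrac14G_{\mathcal A}^{\mathsf T}G_{\mathcal A}\big)-\tfrac{|\mathcal A|}2\log2
$$
for each $\mathcal A$ containing an encoder of positive rate.

The cut-set bound gives, for some covariance matrix $\Sigma$ of trace at most $|\mathcal A|$,
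$$
\sum_{k\in\mathcal A}R_k\le\tfrac12\log\det\big(I+\Sigma G_{\mathcal A}^{\mathsf T}G_{\mathcal A}\big)\le\tfrac12\log\det\big(I+\tfrac14G_{\mathcal A}^{\mathsf T}G_{\mathcal A}\big)+\tfrac{|\mathcal A|}2\log5 .
$$
Here we used $\det(I+AB)\le\det(I+A)\det(I+B)$ for positive semidefinite $A,B$, and $\det(I+4\Sigma)\le5^{|\mathcal A|}$.

Thus the rates $\max\{0,R_k-\frac K2\log10\}$ lie in the clean region with power $\frac12$. Use this point for a fraction $2\gamma$ of the time and $R$ for the rest. We obtain a point $R''\le R$ of the clean region with power $1-\gamma$, such that $\sum_k(R_k-R''_k)\le\frac12\log10$.

**Encoding.** Take clean codes of power $1-\gamma$ whose rates approach $R''$ from below. Denote their inputs by $X_k^\circ$ and their output by $Y^\circ$. Let $\delta:=2g\sqrt\gamma$, and let $[\cdot]$ denote entrywise reduction modulo $\delta$ into $[-\delta/2,\delta/2)$. Encoder $k$ sends
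$$
X_k=X_k^\circ-\operatorname{sgn}(g_k)\,[S]/g .
$$
It removes $S$ and all the added terms from its feedback, so the clean code runs unchanged. The added term has mean zero, has power at most $\gamma$, and is independent of $X_k^\circ$. The power constraint therefore holds.

**Decoding.** Since $Y=Y^\circ+S-[S]$, the receiver can compute $[Y]=[Y^\circ]$. Write $Y^\circ=[Y^\circ]+\delta\Lambda$ with $\Lambda\in\mathbb Z^n$. From $\|Y^\circ\|\le\sqrt2g=K\delta$ we get $\|\Lambda\|\le K+\frac12$. The maximum entropy bound for integer variables gives
$$
\tfrac1nH(\Lambda)\le\tfrac12\log\big(2\pi e(\|\Lambda\|^2+\tfrac1{12})\big)\le\log(K+1)+\tfrac12\log(2\pi e).
$$
Repeated use of the code creates a memoryless MAC with inputs $M_k$ and output $[Y^\circ]$. An outer random code achieves
$$
R'_k:=\tfrac1nI(M_k;[Y^\circ]\mid M_1,\dots,M_{k-1})\le R''_k .
$$
By Fano's inequality, $\sum_kR'_k\ge\sum_kR''_k-\frac1nH(\Lambda)-o(1)$. The total loss is at most $\log(K+1)+\frac12\log(20\pi e)+o(1)$, which is less than $\log K+4$ for large $n$. ∎

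## IV. A Gaussian GMAC with a Logarithmic Loss

**Theorem 2.** *For every integer $N\ge100$ there exist a GMAC with at most $2^{92}N^{136}$ encoders, a set $\mathcal S$ of its encoders, and a number $P$ such that, for all $Q\ge P$,*
$$
\max_{R\in\mathcal R(Q)}\sum_{k\in\mathcal S}R_k\ \le\ \max_{R\in\mathcal R(0)}\sum_{k\in\mathcal S}R_k-\big(\tfrac12\log N-5\big).
$$

**Corollary 1.** *For every $K$, $\ \frac1{272}\log K-6\le\Delta_K\le\log K+4$.*

*Proof.* The upper bound is Theorem 1. Let $N:=\lfloor(K/2^{92})^{1/136}\rfloor$. If $N<100$, the lower bound is negative. Otherwise apply Theorem 2 and add disconnected encoders. ∎

**Remark 2.** Theorem 2 concerns the sum rate of the sources in $\mathcal S$, with the other encoders serving as relays. It makes no claim about the maximum of the sum of all $K$ rates. The constants are not optimized.

### A. The network

Set
$$
\epsilon:=\tfrac1N,\quad \eta:=\epsilon^2,\quad L:=2^{26}\epsilon^{-42},\quad r:=\tfrac{\epsilon^5}{32L},\quad \iota:=-\tfrac12\log(1-r^2),
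$$
$$
J_1:=\tfrac\epsilon2\log2+\tfrac{\epsilon\eta(2-5\eta)}{4L},\qquad J_2:=\tfrac{1-\epsilon}2\log2,\qquad J^*:=L(J_1+J_2)\le L .
$$
For $s\in\{1,2\}$, let $m_s$ be the largest integer with $m_s\iota<J_s$, and let $m:=L(m_1+m_2)$. Define $R^*$ and $P$ by
$$
R^*:=m\,\mathcal C(2+2r),\qquad \log(\epsilon\sqrt P)=R^*+2. \tag{2}
$$

The set $\mathcal S$ consists of *source 0* and $2m$ *users*. The users form $m$ pairs. The pairs are divided into $2L$ *teams* $(k,s)$, with $1\le k\le L$ and $s\in\{1,2\}$, and team $(k,s)$ has $m_s$ pairs.

Table I specifies all nodes and gains. A *strong link* has gain $\Gamma$, a large number chosen in Proposition 1. Each node receives the sum of the signals listed in its row, plus $S$ and its own noise. Listener $k$ belongs to both teams $(k,1)$ and $(k,2)$.

**Table I.** The network. All unlisted gains are zero.

| Node | Number | Input | Strong links from | Other signal received |
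|---|---|---|---|---|
| source 0 | 1 | $X_0$ | | |
| beacon | 1 | | | $\sqrt{N^2-1}\,X_0$ |
| user | $2m$ | | | |
| leaders of teams $(k,1)$, $(k,2)$ | $2L$ | $X_k$, $F_k$ | beacon, users of its team | |
| aggregator | 1 | $X_{\rm g}$ | users of all teams $(k,1)$ | |
| helper | 1 | $X_{\rm h}$ | beacon | $\sqrt{e^2-1}\,X_{\rm g}$ |
| listener $k$ | $L$ | | beacon | $\sqrt\epsilon X_k+\sqrt{1-\epsilon}F_k+\eta\sqrt{\epsilon/L}\,X_{\rm h}$ |
| two proxies of pair $i$ | $2m$ | $A_i$, $B_i$ | its own user, its team's listener | |
| reader of pair $i$ | $m$ | | its team's listener | $A_i+B_i$ |
| collector | 1 | $X_{\rm c}$ | all readers | |
| receiver | 1 | | | $\sqrt P\,(X_{\rm h}+\epsilon X_{\rm c})$ |

The network is acyclic and has $5m+3L+5$ encoders. Since $m\le2L/r^2=2^{89}N^{136}$, this number is at most $2^{92}N^{136}$.

The users' messages travel through the proxies, the readers and the collector. Each leader facilitates cooperation between its team's proxies, and the helper raises the leaders' rates slightly by beamforming. The message of source 0 reaches the receiver through the helper.

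Let $R_0$ be the rate of source 0 and $R_{\rm u}$ the total rate of the users. Theorem 2 follows from Propositions 1 and 2 below.

### B. The network without interference

**Proposition 1.** *For sufficiently large $\Gamma$, the region $\mathcal R(0)$ contains a point with $R_0=\log N$ and $R_{\rm u}=R^*$.*

*Proof.* Give each user the rate $\frac12\mathcal C(2+2r)$, and fix $R_0<\log N$. Messages are sent in pipelined rounds, with fresh independent codebooks in each round. In each round, a node transmits one block after it has received what it needs. The delay is a fixed number of blocks, so it costs no rate in the limit.

Let $d:=\epsilon n$ be an integer. Let $q(v)$ be obtained by clipping $v$ to $[-1/\eta,1/\eta]$ and rounding toward zero to a multiple of $\eta/2$. It takes at most $5/\eta^2$ values, and $\epsilon\log(5/\eta^2)<1$.

**Codebook generation.**

- For each message $m_0$ of source 0, draw a uniformly random $n\times n$ orthogonal matrix $\Phi(m_0)$.
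- Team $(k,s)$ has an index $\ell$ of rate $J'_s\in(m_s\iota,J_s)$. For each of its users, each message of that user and each $\ell$, draw an i.i.d. $\mathcal N(0,1)$ *proxy word* of length $n$.
- Draw i.i.d. $\mathcal N(0,1)$ *leader words* $x_k(\ell)\in\mathbb R^d$ for team $(k,1)$ and $f_k(\ell)\in\mathbb R^{n-d}$ for team $(k,2)$.
- Draw the codewords of the collector and of the strong links uniformly on the sphere of radius $\sqrt n$.

**Encoding.**

1. Source 0 sends $M_0$ to the beacon, which broadcasts it. The users broadcast their messages.
2. Each leader selects the first $\ell$ for which, in every pair of its team, the two proxy words have an empirical second moment matrix close to $\left(\begin{smallmatrix}1&r\\r&1\end{smallmatrix}\right)$. Let $x_k,f_k$ be the resulting leader words.
3. The aggregator repeats this selection for the teams $(k,1)$. It sends $w:=q(L^{-1/2}\sum_kx_k)$, computed entrywise, to the helper over their link of capacity 1.
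4. In one common block, the leaders and the helper send
$$
X_k=\frac{\Phi(M_0)}{\sqrt\epsilon}\binom{x_k}{0},\quad F_k=\frac{\Phi(M_0)}{\sqrt{1-\epsilon}}\binom{0}{f_k},\quad X_{\rm h}=\frac{\Phi(M_0)}{\sqrt\epsilon}\binom{w}{0}.
$$
5. Listener $k$ undoes the rotation, decodes its two indices and broadcasts them. The proxies then send the selected proxy words.
6. Each reader decodes its pair's messages and forwards them to the collector, which sends one codeword for all users' messages.

**Decoding at the receiver.** The receiver searches for $m_0$, a quantized word $w$ with $|w|^2\ge d/2$, and a collector message, such that the resulting signal $\sqrt P(x_{\rm h}+\epsilon x_{\rm c})$ is within $\sqrt{2n}$ of $Y$. It need not identify $w$. Appendix I shows that the error probability vanishes. ∎

### C. The network with interference

We need two lemmas. The first limits the benefit of dependence between the inputs of a Gaussian MAC.

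**Lemma 1.** *Let $\|A\|,\|B\|\le1$ and $D=A+B+Z$, where $Z$ is standard Gaussian and independent of $(A,B,\Omega)$. With $j:=\frac1nI(A;B|\Omega)$,*
$$
\tfrac1nI(A,B;D|\Omega)\le\tfrac12\log3+\tfrac13\sqrt{2j}+3j .
$$

*Proof:* See Appendix II.

The second says that a sum of many independent vectors, each hard to estimate from little information, is nearly Gaussian. It holds uniformly in $n$.

**Lemma 2.** *Let $\epsilon$ and $L$ be as above. Let $X_1,\dots,X_L\in\mathbb R^n$ be independent given $T$, with $\|X_k\|\le1$. Suppose that for all channels from $(T,X_k)$ to $W_k$,*
$$
\sum_{k=1}^L\big\|\mathbb E[X_k|T,W_k]\big\|^2\le\frac4{\epsilon n}\sum_{k=1}^LI(X_k;W_k|T)+1. \tag{3}
$$
*Put $V:=L^{-1/2}\sum_k(X_k-\mathbb E[X_k|T])$. Then $(T,V)$ can be coupled with a vector $G$, centered Gaussian given $T$, so that $\|V-G\|\le3\epsilon$.*

*Proof:* See Appendix III.

**Proposition 2.** *For every $\Gamma$ and every $Q\ge P$, all points of $\mathcal R(Q)$ satisfy*
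$$
R_0+R_{\rm u}\le R^*+\tfrac12\log N+5 .
$$

*Proof.* Consider codes with vanishing error probability. The relays may have messages of their own. The *private data* of an encoder are its message and its noise sequence.

Write $S=S_{\rm a}+S_{\rm b}$, with independent Gaussian parts of variances $P$ and $Q-P$. Let $T$ consist of $S_{\rm a}$, $S_{\rm b}$, and the private data of source 0 and the beacon. Let $M$ collect the users' messages. After removing $S$ and the strong signals, listener $k$ and reader $i$ receive
$$
U_k=\sqrt\epsilon X_k+\sqrt{1-\epsilon}F_k+\eta\sqrt{\epsilon/L}\,X_{\rm h}+Z_k,\qquad D_i=A_i+B_i+\bar Z_i .
$$
Let $\Omega$ consist of $T$, all $U_k$, and the listeners' messages. Table I gives the following facts.

- **(F1)** Given $T$, the $2L$ leader inputs are independent, and $(F_1,\dots,F_L)$ is independent of $(X_1,\dots,X_L,X_{\rm h})$. In each statement the variables depend on disjoint sets of private data.
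- **(F2)** $I(M;X_{\rm h}|T)\le n$, since the link from the aggregator to the helper has capacity 1.
- **(F3)** $R_0\le\log N$, which is the capacity of the only link leaving source 0.
- **(F4)** The input of the proxy of user $u$ is a function of $\Omega$ and $\Xi_u$, where $\Xi_u$ denotes the private data of that user and its proxy. The $\Xi_u$ are independent of each other and of $T$.

Define
$$
J:=\frac1n\sum_{k=1}^L\big(h(U_k|T)-h(Z_k)\big),\qquad \tau:=\tfrac34\epsilon\eta^2=24Lr .
$$
Passing to a subsequence, we may assume that one of the following two cases holds for all $n$.

**Case 1: $J<J^*-\tau$.** We show that the users lose much rate. The output $Y$ is a function of $X_{\rm h}$, $\Omega$, $D_1,\dots,D_m$ and independent randomness. Fano's inequality, the chain rule and (F2) give
$$
nR_{\rm u}-o(n)\le I(M;X_{\rm h},\Omega,D_1,\dots,D_m|T)\le n+nJ+\sum_{i=1}^mI(A_i,B_i;D_i|\Omega).
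$$
If pair $i$ consists of users $u$ and $u'$, then by (F4),
$$
nj_i:=I(A_i;B_i|\Omega)\le I(\Xi_u;\Xi_{u'}|\Omega)\le I(\Xi_u,\Xi_{u'};\Omega|T).
$$
By independence of the pairs, $n\sum_ij_i\le I((\Xi_u)_u;\Omega|T)\le nJ$. Lemma 1 and the inequality $\sqrt{2j}\le\frac r2+\frac jr$ now yield
$$
R_{\rm u}\le\tfrac m2\log3+\tfrac{mr}6+\tfrac J{3r}+4J+1+o(1).
$$

On the other hand, $R^*\ge\frac m2\log3+\frac{mr}3-\frac{mr^2}9$. We also have $(1-r^2)\iota\le r^2/2\le\iota\le r^2$ and $J^*-2L\iota\le m\iota\le L$. These imply $J^*-3Lr^2\le mr^2/2\le L$. Therefore
$$
R^*-R_{\rm u}+o(1)\ge\frac{mr^2/2-J}{3r}-6L\ge\frac{\tau-3Lr^2}{3r}-6L\ge L .
$$
Since $L\ge\frac12\log N$, the proposition follows from (F3) in this case.

**Case 2: $J\ge J^*-\tau=\frac L2\log2+\frac{\epsilon\eta}4(2-8\eta)$.**

*Step 1: The helper's input is nearly Gaussian.* Generate each $W_k$ from $(T,X_k)$ through an arbitrary channel, using fresh independent randomness. Put
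$$
\hat X_k:=\mathbb E[X_k|T,W_k],\qquad V_W:=L^{-1/2}\sum_k(X_k-\hat X_k).
$$
By (F1), $\|V_W\|\le1$. Data processing gives
$$
h(U_k|T)\le I(X_k;W_k|T)+h(U_k|T,W_k).
$$
To bound the last term, subtract $\sqrt\epsilon\hat X_k+\sqrt{1-\epsilon}\,\mathbb E[F_k|T]$ from $U_k$. By (F1), the remainder apart from $Z_k$ has power at most
$$
1-\epsilon\|\hat X_k\|^2+2\epsilon\eta L^{-1/2}\langle X_k-\hat X_k,X_{\rm h}\rangle+\epsilon\eta^2/L .
$$
Apply the Gaussian entropy bound and $\mathcal C(x)\le\frac12\log2+\frac{x-1}4$, and sum over $k$:
$$
J\le\frac L2\log2+\frac1n\sum_kI(X_k;W_k|T)-\frac\epsilon4\sum_k\|\hat X_k\|^2+\frac{\epsilon\eta}4\big(2\langle V_W,X_{\rm h}\rangle+\eta\big). \tag{4}
$$

We use (4) twice. For constant $W_k$, the vector $V_W$ equals the vector $V$ of Lemma 2. Then (4) gives $2\langle V,X_{\rm h}\rangle\ge2-9\eta$, so $\|V-X_{\rm h}\|\le3\epsilon$. For general $W_k$, we use $J\ge\frac L2\log2$ and $2\langle V_W,X_{\rm h}\rangle+\eta\le3$. Then (4) gives (3), because $3\eta\le1$.

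Lemma 2 therefore provides a joint law of $(T,X_{\rm h},G)$ under which $G$ is centered Gaussian given $T$ and
$$
\|X_{\rm h}-G\|\le6\epsilon. \tag{5}
$$

*Step 2: Two runs with nearly opposite signals.* The pairs $(T,G)$ and $(T,-G)$ have the same law. Draw $(T,G)$. Draw $X_{\rm h}$ from its conditional law at $(T,G)$, and independently draw $X'_{\rm h}$ from its conditional law at $(T,-G)$.

Complete each to a full run of the network, independently, using the conditional law of all network variables given $(T,X_{\rm h})$ and given $(T,X'_{\rm h})$, respectively. Primes denote the second run.

Each run has the correct law. The two runs share $T$, and hence $S$ and $M_0$. The receiver noises $Z$ and $Z'$ are independent of each other and of $T$, all messages and all inputs. By (5), data processing and (F2),
$$
\|X_{\rm h}+X'_{\rm h}\|\le12\epsilon,\qquad I(M;M'|T)\le I(M;X_{\rm h}|T)\le n. \tag{6}
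$$

*Step 3: The rate bound.* Let $\tilde Y:=Y-S_{\rm b}$ and $\tilde Y':=Y'-S_{\rm b}$. Since $\epsilon\sqrt P\ge1$, the power constraints and (6) give
$$
\|\tilde Y\|\le3\sqrt P,\qquad \big\|\tfrac12(\tilde Y+\tilde Y')-S_{\rm a}\big\|\le6\epsilon\sqrt P+\epsilon\sqrt P+1\le8\epsilon\sqrt P .
$$
The two outputs together thus reveal $S_{\rm a}$ accurately:
$$
I(T;\tilde Y,\tilde Y'|M_0,S_{\rm b})\ge h(S_{\rm a})-h\big(S_{\rm a}-\tfrac12(\tilde Y+\tilde Y')\big)\ge n\log\tfrac1{8\epsilon}. \tag{7}
$$
By (6), $H(M,M'|T)\ge2nR_{\rm u}-n$. Fano's inequality in each run then gives
$$
h(\tilde Y,\tilde Y'|T)\ge I(M,M';\tilde Y,\tilde Y'|T)+2h(Z)\ge2nR_{\rm u}-n+2h(Z)-o(n). \tag{8}
$$
The left sides of (7) and (8) add up to $h(\tilde Y,\tilde Y'|M_0,S_{\rm b})$, which is at most $2h(\tilde Y|M_0,S_{\rm b})$. Fano's inequality for $M_0$ gives
$$
nR_0\le h(\tilde Y)-h(\tilde Y|M_0,S_{\rm b})+o(n).
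$$
Combining these bounds and letting $n\to\infty$,
$$
R_0+R_{\rm u}\le\log(3\sqrt P)+\tfrac12-\tfrac12\log\tfrac N8 .
$$
By (2), $\log\sqrt P=R^*+\log N+2$. Since $\frac52+\log3+\frac12\log8<5$, the proof is complete. ∎

## V. Conclusions

An interference known in advance to all encoders can shrink the capacity region of a Gaussian GMAC with one receiver. The worst-case total loss with $K$ encoders is $\Theta(\log K)$. Consequently, no refinement of multi-layer Costa precoding can remove the interference from every such network.

Our example needs very many encoders, many independent messages and a strong interference. We have not decided whether a loss occurs with two encoders, as in [1], or in a relay network with a single message. The best constant in front of $\log K$ is also open.

## Appendix I

We bound each error event of Proposition 1, assuming that earlier steps were correct. We use the following cap bound: a uniform point on a sphere of radius $a$ in $\mathbb R^n$ lies in a given ball of radius $b$ with probability at most $(b/a)^{n-1}$.

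*Strong links.* With high probability, the other signals and the noise at any encoder have total norm at most $10\sqrt n$. Choose $\Gamma$ so that $\log(\Gamma/10)$ exceeds the sum of all rates on strong links. By the cap bound and the union bound, each encoder can decode its strong signals jointly and subtract them.

*Selection of the index.* The relative entropy of a standard Gaussian pair with correlation $r$, with respect to an independent pair, is $\iota$. By Cramér's theorem, each index succeeds independently with probability at least $e^{-n(m_s\iota+o(1))}$. Since $J'_s>m_s\iota$, some index succeeds with high probability.

*Listeners.* After the rotation is undone, the last $n-d$ coordinates form a Gaussian channel of unit signal-to-noise ratio. This supports the rate $J'_2$.

In each of the first $d$ coordinates, listener $k$ sees
$$
u=x_k+\eta L^{-1/2}q(v)+z,\qquad v=L^{-1/2}\sum_{k'}x_{k'},
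$$
where the $x_{k'}$ are independent standard Gaussians. We have $|q(v)|\le|v|$ and $|v-q(v)|\le\frac\eta2+\frac{\eta v^2}4$. Hence $\mathbb E(v-q(v))^2\le\eta^2$ and $\beta:=\mathbb E[vq(v)]\ge1-\eta$.

Since $\mathbb E[x_kq(v)]=\beta/\sqrt L$, the output $u$ equals $(1+\eta\beta/L)x_k$ plus an uncorrelated term of variance at most $1+\eta^2/L$. The Gaussian entropy bound gives
$$
I(x_k;u)\ge\mathcal C\Big(\frac{1+2\eta(1-\eta)/L}{1+\eta^2/L}\Big)\ge\mathcal C\Big(1+\frac{2\eta-4\eta^2}L\Big)\ge\frac12\log2+\frac{2\eta-5\eta^2}{4L}.
$$
The last step uses $\mathcal C(1+y)\ge\frac12\log2+\frac y4-\frac{y^2}{16}$. Thus $\epsilon I(x_k;u)\ge J_1>J'_1$, and the index is decodable.

*Readers.* Let $(a,b)$ be standard Gaussians with correlation $r$, and let $y=a+b+z$. A reader knows $\ell$. It looks for two proxy words whose empirical second moments, jointly with its output, are close to those of $(a,b,y)$. Words of incorrect messages play no part in selecting $\ell$, so they are independent of the transmitted words and the output.

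As the tolerance tends to zero, a candidate with one incorrect message has exponent
$$
I(a;b,y)\ge\mathcal C(1-r^2)>\tfrac12\mathcal C(2+2r).
$$
A candidate with two incorrect messages has exponent $I(a,b;y)+\iota>\mathcal C(2+2r)$. Both union bounds vanish.

*Receiver.* Since $\mathbb Eq(v)^2\ge(1-\eta)^2>\frac12$, the true triple passes the test with high probability. There are at most $e^n$ words $w$.

For an incorrect $m_0$, the vector $\sqrt Px_{\rm h}$ is independent of $Y$ and uniform on a sphere of radius at least $\sqrt{nP/2}$. The cap bound limits the probability of this error to
$$
e^{n(\log N+1+R^*)}\big(2/\sqrt P\big)^{n-1}.
$$
For the correct $m_0$ and an incorrect collector message, the bound is
$$
e^{n(1+R^*)}\big(\sqrt2/(\epsilon\sqrt P)\big)^{n-1}.
$$
Both tend to zero by (2). ∎

## Appendix II

*Proof of Lemma 1.* We follow [17], [18]. We may center $A$ and $B$ given $\Omega$. Define $\rho\le1$ by $\frac1nI(A,B;D|\Omega)=\mathcal C(2+2\rho)$. This quantity is at most $\frac12\log3+\rho/3$, so it suffices to prove $\rho\le\sqrt{2j}+8j$.

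Assume $\rho>0$ and put $\rho_0:=\min\{\rho,\frac12\}$. The Gaussian entropy bound gives $\|A+B\|^2\ge2+2\rho$. Hence $\langle A,B\rangle\ge\rho_0$, and both $\|A-\rho_0B\|^2$ and $\|B-\rho_0A\|^2$ are at most $1-\rho_0^2$.

Add independent Gaussian noise to $D$ to obtain $D'$, with total noise variance $\nu:=(1-\rho_0^2)/\rho_0>1$. Then $I(A;D'|B,\Omega)$ and $I(B;D'|A,\Omega)$ are each at most $n\,\mathcal C(\rho_0)$. The conditional entropy power inequality gives $I(A,B;D'|\Omega)\ge n\,\mathcal C((2+2\rho_0)/\nu)$. Substitute these bounds into the identity
$$
I(A;B|\Omega)-I(A;B|D',\Omega)=I(A,B;D'|\Omega)-I(A;D'|B,\Omega)-I(B;D'|A,\Omega).
$$
We obtain
$$
j\ge\tfrac12\log\tfrac{1+\rho_0}{1-\rho_0}-\log(1+\rho_0)=-\tfrac12\log(1-\rho_0^2)\ge\tfrac12\rho_0^2 .
$$
If $\rho\le\frac12$, then $\rho\le\sqrt{2j}$. Otherwise $j\ge\frac18$ and $\rho\le1\le8j$. ∎

## Appendix III

*Proof of Lemma 2.* Centering each $X_k$ given $T$ preserves the hypotheses, so assume $\mathbb E[X_k|T]=0$. In this appendix $\mathbb E$ denotes expectation given $T$, while $\|\cdot\|$ also averages over $T$.

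**The score of the smoothed sum.** Let $\tilde V:=V+\epsilon Z$, where $Z$ is an independent standard Gaussian vector. Its score given $T$, that is, the gradient of its log-density evaluated at $\tilde V$, is $\psi=-\mathbb E[Z|\tilde V]/\epsilon$. The Fisher matrix $\Psi:=\mathbb E[\psi\psi^{\mathsf T}]$ satisfies $\Psi\preceq\epsilon^{-2}I$. The Cramér–Rao inequality gives $\Psi^{-1}\preceq\mathbb E[\tilde V\tilde V^{\mathsf T}]$.

Put $f:=\psi+\Psi\tilde V$. Then
$$
\mathbb Ef=0,\qquad \mathbb E[fZ^{\mathsf T}]=-\epsilon\Psi+\epsilon\Psi=0. \tag{9}
$$
Since $f$ is a function of $\tilde V$, we also have $\mathbb E[f^{\mathsf T}\psi]=-\mathbb E[f^{\mathsf T}Z]/\epsilon=0$. Therefore
$$
\mathbb E|f|^2=\mathbb E[f^{\mathsf T}\Psi V]=L^{-1/2}\sum_k\mathbb E[f^{\mathsf T}\Psi X_k]. \tag{10}
$$

**The score is nearly linear.** Let $t:=L^{-1/2}$, and write $Z=\sqrt t\,Z'+\sqrt{1-t}\,Z''$ with independent standard Gaussians $Z',Z''$. Define $f_0:=\mathbb E[f|Z']$ and $f_k:=\mathbb E[f|X_k,Z']$. By independence, $f_k$ is a function of
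$$
W_k:=X_k+\epsilon L^{1/4}Z' .
$$
By (9), the Hermite expansion of $\mathbb E[f|Z]$ has no terms of degree 0 or 1. Conditioning on $Z'$ multiplies the squared norm of the degree-$p$ term by $t^p$. Hence
$$
\mathbb E|f_0|^2\le t^2\,\mathbb E|f|^2=\mathbb E|f|^2/L .
$$
Given $Z'$, the $X_k$ are independent, so the $f_k-f_0$ are projections of $f$ onto mutually orthogonal subspaces. Thus
$$
\sum_k\mathbb E|f_k|^2=L\,\mathbb E|f_0|^2+\sum_k\mathbb E|f_k-f_0|^2\le2\,\mathbb E|f|^2 .
$$
The $k$th term of the sum in (10) equals $\mathbb E\big[f_k^{\mathsf T}\Psi\,\mathbb E[X_k|W_k]\big]$. The Cauchy–Schwarz inequality now gives
$$
\mathbb E|f|^2\le\frac2{\epsilon^4L}\sum_k\mathbb E\big|\mathbb E[X_k|W_k]\big|^2 .
$$
Hypothesis (3) involves only the separate laws of the triples $(T,X_k,W_k)$, so it applies although the $W_k$ share $Z'$. Also $I(X_k;W_k|T)\le n/(2\epsilon^2\sqrt L)$. Averaging over $T$, we obtain
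$$
\|f\|^2\le\frac2{\epsilon^4}\Big(\frac2{\epsilon^3\sqrt L}+\frac1L\Big)\le\frac8{\epsilon^7\sqrt L}=\Big(\frac{\epsilon^7}{32}\Big)^2. \tag{11}
$$

**Directions of small Fisher information.** Let $\lambda:=\epsilon^6/32$, and let $\Pi$ project onto the eigenspaces of $\Psi$ with eigenvalues below $\lambda$. Its rank is at most $\lambda\operatorname{tr}\Psi^{-1}\le\lambda\,\mathbb E|\tilde V|^2$. Let $\mu$ be the average of $\operatorname{rank}(\Pi)/n$ over $T$. Since $\|\tilde V\|^2\le2$, we have $\mu\le\epsilon^6/16$.

Apply (3) again, now with $W_k:=\Pi(X_k+Z')$. The Gaussian capacity bound, $\log(1+x)\le\sqrt x$ and the Cauchy–Schwarz inequality give $I(X_k;W_k|T)\le n\sqrt\mu/2$. Moreover, $\|W_k-\Pi X_k\|^2=\mu$, so $\|\Pi X_k\|^2\le\|\mathbb E[X_k|W_k]\|^2+\mu$. Hence
$$
\|\Pi V\|^2=\frac1L\sum_k\|\Pi X_k\|^2\le\frac{2\sqrt\mu}\epsilon+\frac1L+\mu\le\epsilon^2. \tag{12}
$$

**The remaining directions.** Let $\Pi^\perp:=I-\Pi$. Let $G$ be centered Gaussian on the range of $\Pi^\perp$, with inverse covariance equal to the restriction of $\Psi$. This restriction is at least $\lambda I$.

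The score of $\Pi^\perp\tilde V$ relative to the law of $G$ is $\mathbb E[\Pi^\perp f\mid\Pi^\perp\tilde V]$. Its relative Fisher information is therefore at most $\mathbb E|f|^2$. By the Gaussian logarithmic Sobolev inequality [22], its relative entropy is at most $\mathbb E|f|^2/(2\lambda)$. By Talagrand's inequality [23], the squared quadratic Wasserstein distance is at most $2/\lambda$ times that relative entropy.

Choose optimal couplings measurably in $T$. By (11),
$$
\|\Pi^\perp\tilde V-G\|\le\|f\|/\lambda\le\epsilon .
$$
Together with (12), this gives
$$
\|V-G\|\le\|\Pi V\|+\epsilon\|\Pi^\perp Z\|+\|\Pi^\perp\tilde V-G\|\le3\epsilon .\qquad∎
$$
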